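\documentclass[11pt,a4paper]{article}
\usepackage[top=2.5cm,bottom=2.5cm,left=2cm,right=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Qi}{Q^{\mathrm{in}}}
\newcommand{\Qo}{Q^{\mathrm{out}}}

\title{Shortcuts Shelter Delusion: The Tipping Law of Slowly Driven\\ Langevin Dynamics on Small-World Networks of Large Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recent model of AI sycophancy predicts that a society guided by a few ``teachers'' leaves its delusional state at a universal saddle-node time. Watts--Strogatz networks were observed to miss this prediction, and clustering was proposed as the cause. We determine the law that these networks follow. We treat the full Langevin system in the thermodynamic limit, at any fixed positive noise, starting from independent equilibrium-type states in the delusional well. The mean degree $k$ is large, the total conformity $Jk$ is fixed, and the driving velocity is exponentially small in $k$. When the mean-field drift is bistable, there is a sharp critical rewiring probability. Above it, the mean-field tipping time is asymptotically exact, even though the network is clustered. Below it, the society tips earlier, at a time set by a Maxwell construction, even in a variant with vanishing clustering. Both the threshold and the new time become elementary in the weak-noise limit. More generally, among slowly driven networks with weak individual links and nearly uniform degrees and teacher exposure, the small-world time is the earliest one compatible with a given spectral gap, and the mean-field time is the latest.
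\end{abstract}

\section{Introduction}
A sycophantic chatbot can hold its user in a false belief \cite{chandra}, and this trap can be described as a potential well for the user's log-odds \cite{escape}. Ghosh, Bhattacharya and Chakrabarti \cite{source} coupled many such users on a network and added aware nodes, or teachers, who move toward the truth at velocity $v$. A mean-field reduction gave them a tipping time $t_c$ governed by a resilience constant $C$. Their simulations follow the resulting master curve with two exceptions. One is weak conformity. The other is the Watts--Strogatz (WS) network \cite{ws}, whose deviation they ascribe to clustering. They give no tipping time for either case.

Several earlier ideas bear on this anomaly. Lebowitz and Penrose \cite{lp} proved that interactions of long but finite range replace the mean-field free energy by its convex envelope. Chains of mean-field systems likewise switch at the Maxwell point instead of the spinodal \cite{hmu}. Hastings \cite{hastings}, building on Kardar \cite{kardar}, studied critical behavior on small worlds by treating the shortcuts as a uniform field acting on a local system. Our effective potential is the one suggested by combining these ideas. Centola \textit{et al.}~\cite{centola} found that rewiring can obstruct threshold cascades. More recently, Muslim \cite{muslim} related a shifted critical point on WS networks to clustering in a majority-rule model. Ishii and Kori \cite{ishii} analyzed noisy bistable networks in the annealed approximation, which retains only the degrees. Rigorous mean-field limits on graphs cover bounded or logarithmic times \cite{dgl}, and long-lived metastable states are understood for all-to-all interactions \cite{monmarche,cormier}. We know of no earlier determination of the tipping time of a driven Langevin system on a quenched small-world network.

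\noindent\textbf{Contributions:} We answer two questions. Throughout, the noise is positive, the degree is large, the drive is slow, and the population tends to infinity first.

\noindent 1. When a WS society leaves the master curve, where does it go? The answer depends on the rewiring probability $p$ through $q=J\langle k\rangle(1-\omega)p$, where $J$ is the conformity and $\omega$ is the weight of the teachers. In the weak-noise limit with $C>1$, the master curve is obeyed exactly when
\[
q\ \ge\ 2\sqrt{r_1r_2}\left(C-\frac{\sqrt{C^2-1}}{\arccosh C}\right),
\]
where $r_1,r_2$ are the rates in the intrinsic drift. Below this threshold we obtain a second explicit curve (Theorem~\ref{thm:ws} and Proposition~\ref{prop}).

\noindent 2. Is clustering what decides the collapse? In this regime it is not. For networks with nearly uniform degrees and teacher exposure, we bound the tipping time in terms of a spectral gap (Theorem~\ref{thm:main}). Small worlds attain the bound, with or without triangles.

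The proofs rest on two free-energy inequalities. The first uses a decomposition of measures due to Eldan \cite{eldan}, in the form given by El Alaoui and Montanari \cite{eam}. The second makes quantitative, for small worlds, Holley's principle that a state with no dissipation is locally in equilibrium \cite{holley}.

\section{Methodology}
\subsection{The Microscopic Equations and the Networks}
The intrinsic drift in \cite{source} is
\[
h(H)=aH-k_s\mu-\big[(r_2-r_1)+(r_2-r_1)\cosh H+(r_1+r_2)\sinh H\big],\qquad a,r_1,r_2>0.
\]
Put $\lambda=2\sqrt{r_1r_2}$, $\phi=\frac12\ln(r_2/r_1)$ and $\eta=-a\phi-k_s\mu-(r_2-r_1)$. In the variable $x=H+\phi$ the drift is $ax-\lambda\sinh x+\eta$, and the teachers follow $y(t)=y_0-vt$ with $y_0=H_A(0)+\phi$. The $n$ regular nodes obey
\begin{equation}\label{eq:sde}
dx_i=\Big[ax_i-\lambda\sinh x_i+\eta+\sum_jQ_{ij}(x_j-x_i)+d_i\,(y(t)-x_i)\Big]dt+\sqrt{2D}\,dW_i .
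\end{equation}
The $W_i$ are independent Brownian motions, and we treat $D>0$ as a free parameter. For a graph with adjacency matrix $A$, regular set $S_R$ and teacher set $S_A$, the matrix $Q$ is $JA$ restricted to $S_R$, and $d_i=J\sum_{j\in S_A}A_{ij}$. We allow any symmetric $Q$ with nonnegative entries and any $d_i\ge0$.

Fix $K>0$, which stands for $J\langle k\rangle$, and $\omega\in(0,1)$. Write
\[
\kappa=K(1-\omega),\qquad C=\frac{a-K\omega}{\lambda},\qquad \theta_0=\eta+K\omega y_0 .
\]
In this notation the prediction of \cite[Eq.~18]{source} is
\begin{equation}\label{eq:tc}
t_c=\frac{\theta_0+\lambda\big(C\arccosh C-\sqrt{C^2-1}\big)}{K\omega v}.
\end{equation}
A bar denotes the average over regular nodes. We study the passage times $T_z=\inf\{t\ge0:\bar x(t)\le z\}$.

For $\eps\in(0,1]$, $q\in[0,\kappa]$ and an integer $\ell\ge1$, we consider three conditions on the network.
\begin{itemize}
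\item[(U)] \emph{Uniformity.} All $Q_{ij}\le\eps$, and $\sum_i\big(|(Q\one)_i-\kappa|+|d_i-K\omega|\big)\le\eps n$.
\item[(G)] \emph{Gap.} For all $u\in[-1,1]^n$, we have $u^TQu\le(\kappa-q)|u|^2+qn\bar u^2+2\eps n$.
\item[(S)] \emph{Small world.} The regular nodes are partitioned into blocks of size at most $\ell$. Split $Q=\Qi+\Qo$ into its entries within and between blocks. Then
\[
\sum_i|(\Qi\one)_i-(\kappa-q)|\le\eps n,\qquad |u^T\Qo w-qn\bar u\bar w|\le\eps n\quad\text{for all }u,w\in[-1,1]^n .
\]
\end{itemize}
Condition (G) is a robust form of a spectral gap: it holds if $Q\one=\kappa\one$ and the Laplacian $\kappa\,\mathrm{Id}-Q$ has gap at least $q$. Condition (S) implies (G), because $u^T\Qi u\le\sum_i(\Qi\one)_iu_i^2$.

\subsection{The Macroscopic Drift}
A node whose neighbors are held fixed feels the potential $U(x)=\lambda\cosh x+\frac12(K-a)x^2$ and a linear field $\beta$. Let
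\[
\Psi(\beta)=D\ln\int e^{(\beta x-U(x))/D}\,dx .
\]
The mean $\Psi'$ is an odd analytic bijection of $\R$ with positive derivative. Let $b$ be its inverse, and let $\nu_m$ be the law with density proportional to $e^{(b(m)x-U(x))/D}$. Thus $\nu_m$ has mean $m$.

We use the theorem of Ellis, Monroe and Newman \cite{emn}: if $U$ is even and confining and $U'$ is convex on $[0,\infty)$, then $\Psi'''\le0$ on $[0,\infty)$. It applies here, so $b$ is convex on $[0,\infty)$. Since $U$ is superquadratic, $\Psi(\beta)=o(\beta^2)$. Convexity of $\Psi$ then gives $\Psi'(\beta)=o(\beta)$, that is, $b(m)/m\to\infty$. Being analytic and not linear, $b$ is strictly convex on $[0,\infty)$.

The macroscopic drift in the teacher field $\theta=\eta+K\omega y$ will have the sign of $\theta-\Theta_q(m)$, where $\Theta_q$ is the odd function given by
\begin{equation}\label{eq:Theta}
\Theta_q(m)=\max\{\,b(m)-\kappa m,\ -qm\,\},\qquad m\ge0 .
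\end{equation}
For $q=\kappa$ this is the mean-field curve $b(m)-\kappa m$. For smaller $q$, a chord replaces the middle of that curve. Define
\begin{equation}\label{eq:s}
\Lambda_q=-\min_{m\ge0}\Theta_q(m),\qquad s_q(z)=\frac{1}{K\omega}\Big[\theta_0-\min_{m\ge z}\Theta_q(m)\Big]_+ ,
\end{equation}
and let $m_*$ be the largest minimizer of $\Theta_q$ on $[0,\infty)$. By convexity, $\Theta_q$ is nonpositive on $[0,m_*]$ and strictly increasing on $[m_*,\infty)$. Hence $\Theta_q\ge-\Lambda_q$ on $[-m_*,\infty)$, and
\begin{equation}\label{eq:jump}
s_q(z)=\frac{[\theta_0+\Lambda_q]_+}{K\omega}\qquad\text{for all }|z|\le m_* .
\end{equation}

We also need the corresponding potential. Let $I(m)=\int_0^mb$, which is the Legendre transform of $\Psi-\Psi(0)$. The variational formula for relative entropy, with linear test functions, gives
\begin{equation}\label{eq:ent}
D\Ent(\pi\,|\,\nu_0^{\otimes n})\ge\sum_iI(\E_\pi x_i),\qquad\text{while}\qquad D\Ent(\nu_m\,|\,\nu_0)=I(m).
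\end{equation}
Put $\psi(m)=I(m)-\frac12(\kappa-q)m^2$, and let $\xi_q\ge0$ be the largest root of $b(m)=(\kappa-q)m$. The convex envelope of $\psi$ is $\hat\psi(m)=\psi(\max\{|m|,\xi_q\})$. The effective potential is
\begin{equation}\label{eq:V}
V(m)=\hat\psi(m)-\tfrac12qm^2-\theta m,\qquad V'(m)=\Theta_q(m)-\theta .
\end{equation}
Since $\Theta_q(m)=-qm$ on $[0,\xi_q]$, we have $m_*\ge\xi_q$.

\subsection{Bifurcation Analysis: Fold or Corner}
The upper branch ends at $\theta=-\Lambda_q$, and it can end in two ways.

\begin{proposition}\label{prop}
\textup{(i)} Suppose that $b'(0)<\kappa$, so that the mean-field curve is bistable. Define $m_s>0$ by $b'(m_s)=\kappa$, and put $q_c=\kappa-b(m_s)/m_s\in(0,\kappa)$. If $q\ge q_c$, then $m_*=m_s$ and $\Lambda_q=\Lambda_\kappa$. If $q<q_c$, then $m_*=\xi_q>m_s$ and $\Lambda_q=q\xi_q<\Lambda_\kappa$, and $\Theta_q$ has a positive right derivative at $m_*$.

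\textup{(ii)} Suppose that $C>1$, and put $q_c^0=\lambda\big(C-\sqrt{C^2-1}/\arccosh C\big)$. Then
\begin{equation}\label{eq:zero}
\Lambda_q^0:=\lim_{D\to0}\Lambda_q=
\begin{cases}
\lambda\big(C\arccosh C-\sqrt{C^2-1}\big), & q\ge q_c^0,\\[4pt]
q\,\xi,\quad\text{where $\xi>0$ solves }\dfrac{\sinh\xi}{\xi}=C-\dfrac q\lambda, & q<q_c^0 .
\end{cases}
\end{equation}
The second value is strictly smaller than the first.
\end{proposition}

\begin{proof}
(i) The function $S(m)=b(m)-\kappa m$ is strictly convex and superlinear on $[0,\infty)$. It vanishes at $0$ and has its minimum at $m_s$. If $q\ge-S(m_s)/m_s=q_c$, the line $-qm$ does not lie above $S$ at $m_s$, so the minimum is unchanged. Otherwise the line lies above $S$ up to their crossing point $\xi_q>m_s$, and $S'>0$ from there on.

(ii) For $\beta>0$, the function $\beta x-U(x)$ has a unique maximizer, namely the positive root of $U'=\beta$. By Laplace's method, $\Psi'(\beta)$ converges to this root. Inverting these monotone functions gives $b\to\max\{U',0\}$ locally uniformly on $[0,\infty)$. Now $U'(m)-\kappa m=\lambda(\sinh m-Cm)$ and $q\le\kappa$, so
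\[
\Theta_q(m)\to\max\{\lambda(\sinh m-Cm),\,-qm\}.
\]
The functions are convex and the limit is coercive, so the minima converge. It remains to apply the argument of (i) to $S(m)=\lambda(\sinh m-Cm)$, whose minimizer is $\arccosh C$.
\end{proof}

\subsection{Free-Energy Estimates}
In this subsection the network satisfies (U), and $y(t)$ is any continuous deterministic path with $|y|\le Y$. The initial law is either $\nu_m^{\otimes n}$ or a point mass at a constant vector. The letter $c$ denotes constants that do not depend on $n,\eps,\ell,v$, time or the network.

\begin{lemma}\label{lem:basic}
\textup{(i)} With common noise, the solution of \eqref{eq:sde} is nondecreasing in its initial state and in the path $y$.

\textup{(ii)} $\E\cosh 2x_i(t)\le c$ for all $i$ and $t$. For $t\ge1$ the constant does not depend on the initial law.

\textup{(iii)} For $t\le\tau$ and $w\in\R^n$, we have $\Var(w\cdot x(t))\le c_\tau|w|^2$.

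\textup{(iv)} For fixed $\tau$, $\sup_{t\le\tau}|\bar x(t)-\E\bar x(t)|\to0$ in probability as $n\to\infty$.
\end{lemma}

\begin{proof}
Part (i) is the comparison principle for cooperative differential equations, which applies pathwise because the noise is additive.

For (ii), let $\varphi(x)=\cosh2x$. Then $(ax-\lambda\sinh x+\eta)\varphi'+D\varphi''\le c-\varphi^{5/4}$. Convexity gives $\varphi'(x_i)(x_j-x_i)\le\varphi(x_j)-\varphi(x_i)$. By It\^o's formula and Jensen's inequality, $u_i=\E\varphi(x_i)$ satisfies
\[
\dot u_i\le c-u_i^{5/4}+\sum_jQ_{ij}(u_j-u_i)+d_i(\varphi(Y)-u_i).
\]
The same computation for $\sum_i\cosh(rx_i)$, with stopping, shows that the solution is global and has all exponential moments, which justifies this step. For any $c'\ge\max\{c^{4/5},\varphi(Y)\}$, both $c'$ and $c'+(4/t)^4$ are supersolutions. This proves (ii).

For (iii), the Jacobian of the drift is symmetric with eigenvalues at most $a$. Shifting the initial state by $\zeta$ and the Brownian path by a Cameron--Martin path $g$ therefore moves $x(t)$ by at most $e^{at}(|\zeta|+\sqrt{2Dt}\,\|\dot g\|_{L^2})$. The law $\nu_m$ is a bounded perturbation of a uniformly log-concave law, so it satisfies a Poincar\'e inequality \cite{bgl}. Tensorizing with the Poincar\'e inequality for Wiener measure gives (iii).

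For (iv), the $Q$ terms cancel in the drift of $\bar x$. By (ii) and (U), that drift is bounded in $L^2$. Thus $\bar x$ is the sum of a Brownian motion with variance $2Dt/n$ and a path whose H\"older-$\frac12$ seminorm on $[0,\tau]$ is bounded in $L^2$. Now apply (iii) on a fine finite grid of times.
\end{proof}

Conditions (G) and (S) extend to unbounded random vectors whose coordinates have fourth moments at most $c$. Indeed, clip the coordinates at $\pm R$. Each bilinear form involved has coefficients of total absolute value at most $cn$, so its expectation changes by at most $cn/R$. For the clipped vectors the error in (G) or (S) is at most $2\eps R^2n$. Taking $R=\eps^{-1/3}$ shows that \emph{the inequalities for these forms hold in expectation, with error $c\eps^{1/3}n$.}

Now freeze the teachers at $y$, and put $\theta=\eta+K\omega y$. The drift in \eqref{eq:sde} is minus the gradient of $\sum_iU(x_i)+\mathcal U(x)$, where
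\[
\mathcal U(x)=-\theta n\bar x-\tfrac12x^TQx+\sum_ie_i(x_i),\qquad e_i(x)=\tfrac12\big((Q\one)_i+d_i-K\big)x^2-(d_i-K\omega)yx .
\]
By (U), $\sum_i\E|e_i(x_i)|\le c\eps n$ whenever second moments are bounded. Let $\Gamma\propto e^{-\mathcal U/D}\nu_0^{\otimes n}$ be the Gibbs measure. The free energy and the dissipation of a law $\pi$ are
\[
\F(\pi)=D\Ent(\pi\,|\,\nu_0^{\otimes n})+\E_\pi\mathcal U=D\Ent(\pi\,|\,\Gamma)+\text{const},\qquad
\mathcal D(\pi)=D^2\,\E_\pi\Big|\nabla\ln\frac{d\pi}{d\Gamma}\Big|^2 .
\]
The full potential is smooth, with Hessian at least $-a$. We may therefore use the following facts about the law $\pi_t$ of the frozen process \cite[Section 11.2]{ags}. The function $\F(\pi_t)$ is nonincreasing. It is finite and locally absolutely continuous for $t>0$, and for almost every $t$,
\begin{equation}\label{eq:flow}
\frac{d}{dt}\F(\pi_t)=-\mathcal D(\pi_t),\qquad
\F(\pi_t)\le\F(\rho)+\frac a2\mathcal W_2^2(\pi_t,\rho)-\frac12\frac d{dt}\mathcal W_2^2(\pi_t,\rho).
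\end{equation}
Here $\mathcal W_2$ is the Wasserstein distance and $\rho$ is any law of finite free energy. For product laws, \eqref{eq:ent} and (U) give
\begin{equation}\label{eq:prod}
\F(\nu_m^{\otimes n})=nV(m)+O(\eps n)\qquad\text{if }|m|\ge\xi_q .
\end{equation}

In the next two lemmas, $x$ has a law $\pi$ with finite free energy and $\E x_i^4\le c$ for all $i$, and $m=\E\bar x$.

\begin{lemma}[Barrier]\label{lem:barrier}
Under \textup{(G)}, $\ \F(\pi)/n\ge V(m)-\frac q2\Var\bar x-c\eps^{1/4}$.
\end{lemma}

\begin{proof}
By (U), $\operatorname{tr}Q^2\le c\eps n$. Let $w_1,\dots,w_r$ be orthonormal eigenvectors for the eigenvalues of $Q$ above $\eps^{1/3}$. Then $r\le c\eps^{1/3}n$, and these eigenvalues sum to at most $c\eps^{2/3}n$.

As in \cite{eam}, observe $Z_\alpha=w_\alpha\cdot x+g_\alpha$, where the $g_\alpha$ are independent standard Gaussians, and put $\hat x=\E[x\,|\,Z]$. Conditional expectation minimizes the mean squared error, so $\E(w_\alpha\cdot(x-\hat x))^2\le1$. Therefore
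\[
\E\,x^TQx-\E\,\hat x^TQ\hat x=\E\,(x-\hat x)^TQ(x-\hat x)\le c\eps^{2/3}n+\eps^{1/3}\E|x|^2 .
\]
Applying (G) to $\hat x$, and Jensen's inequality to its average, we get
\begin{equation}\label{eq:energy}
\E\,x^TQx\le(\kappa-q)\E|\hat x|^2+qn\,\E\bar x^2+c\eps^{1/3}n .
\end{equation}
Gaussian laws maximize entropy at a given variance. Hence the mutual information of $x$ and $Z$ is at most $\frac r2\ln(1+cn/r)\le c\eps^{1/4}n$, and it is zero if $r=0$. This mutual information equals $\E\Ent(\pi(\cdot\,|Z)\,|\,\nu_0^{\otimes n})-\Ent(\pi\,|\,\nu_0^{\otimes n})$. So \eqref{eq:ent} gives
\[
D\Ent(\pi\,|\,\nu_0^{\otimes n})\ge\sum_i\E I(\hat x_i)-c\eps^{1/4}n .
\]
Together with \eqref{eq:energy}, this yields
\[
\frac{\F(\pi)}n\ge\frac1n\sum_i\E\psi(\hat x_i)-\frac q2\E\bar x^2-\theta m-c\eps^{1/4}.
\]
The first term on the right is at least $\hat\psi(m)$.
\end{proof}

Define
\[
\Delta(m)=\hat\psi(m)-(\theta+qm)m-\min_u\big[\psi(u)-(\theta+qm)u\big].
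\]
The minimum is unchanged if $\psi$ is replaced by $\hat\psi$. Thus $\Delta$ is continuous and nonnegative. It vanishes exactly when $\hat\psi'(m)=\theta+qm$, that is, when $\Theta_q(m)=\theta$.

\begin{lemma}[Dissipation]\label{lem:diss}
Under \textup{(S)}, $\ e^{c\ell}\,\mathcal D(\pi)/n\ge\Delta(m)-q\Var\bar x-c\eps^{1/4}$.
\end{lemma}

\begin{proof}
Let $u$ attain the minimum in $\Delta(m)$; then $|u|\le c$. Let $\zeta\sim\nu_u^{\otimes n}$ be independent of $x$. For a block $\mathcal B$, let $\pi^{\mathcal B}$ be the law obtained by replacing $x_{\mathcal B}$ with $\zeta_{\mathcal B}$. We bound
\[
\Sigma=\sum_{\mathcal B}\big[\F(\pi)-\F(\pi^{\mathcal B})\big]
\]
from above and from below.

The laws $\pi$ and $\pi^{\mathcal B}$ have the same marginal outside $\mathcal B$. By the chain rule for entropy,
\[
\F(\pi)-\F(\pi^{\mathcal B})\le D\,\E\Ent\big(\pi(\cdot\,|x_{\mathcal B^c})\,\big|\,\Gamma(\cdot\,|x_{\mathcal B^c})\big).
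\]
The potential of $\Gamma(\cdot\,|x_{\mathcal B^c})$ is $\sum_{i\in\mathcal B}(\lambda\cosh x_i-\frac a2x_i^2)$ plus a convex quadratic polynomial. Each summand is a uniformly convex function plus a bounded one. By the Bakry--\'Emery criterion and the Holley--Stroock perturbation lemma \cite{bgl}, this conditional law satisfies a logarithmic Sobolev inequality with constant $e^{c\ell}$, whatever the value of $x_{\mathcal B^c}$. The last display is therefore at most $e^{c\ell}$ times the part of $\mathcal D(\pi)$ that comes from derivatives in $\mathcal B$. Summing gives $\Sigma\le e^{c\ell}\mathcal D(\pi)$.

For the lower bound, the entropy terms of $\Sigma$ add up to
\[
D\sum_{\mathcal B}\E\Ent\big(\pi(\cdot\,|x_{\mathcal B^c})\,\big|\,\nu_0^{\otimes\mathcal B}\big)-nI(u)\ \ge\ D\Ent(\pi\,|\,\nu_0^{\otimes n})-nI(u),
\]
by tensorization of entropy for the product measure $\nu_0^{\otimes n}$. Put $\mathcal U^{\rm in}(x)=\mathcal U(x)+\frac12x^T\Qo x$, which is a sum of functions of single blocks. Since $\Qo$ has no entry within a block, the energy terms of $\Sigma$ add up to
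\[
\E\,\mathcal U^{\rm in}(x)-\E\,\mathcal U^{\rm in}(\zeta)-\E\,(x-\zeta)^T\Qo x .
\]
By (U) and (S), $nI(u)+\E\,\mathcal U^{\rm in}(\zeta)=n[\psi(u)-\theta u]+O(\eps n)$. Hence
\begin{align*}
\Sigma&\ge\F(\pi)-\tfrac12\E\,x^T\Qo x+u\,\E\,\one^T\Qo x-n[\psi(u)-\theta u]-c\eps n\\
&\ge\F(\pi)-\tfrac12qn\,(m^2+\Var\bar x)-n\big[\psi(u)-(\theta+qm)u\big]-c\eps^{1/3}n .
\end{align*}
Inserting Lemma~\ref{lem:barrier} completes the proof.
\end{proof}

\begin{lemma}[Descent]\label{lem:descent}
Suppose that $\Theta_q>\theta$ on $[z',\infty)$, and that the teachers are frozen at field $\theta$ from a fixed time $t_1$ on. There are $\eps,c>0$, independent of $t_1$, $\ell$ and the initial law, with the following property. Under \textup{(U)} and \textup{(S)}, for all large $n$, there is $t\in[t_1,t_1+e^{c\ell}]$ with $\E\bar x(t)<z'$.
\end{lemma}

\begin{proof}
From time $t_1+1$ on, the moment bounds do not depend on the initial law. In particular $|\E\bar x|\le c$, $\F(\pi_t)\ge-cn$ and $\mathcal W_2^2(\pi_t,\nu_0^{\otimes n})\le cn$. Integrate the inequality in \eqref{eq:flow} over $[t_1+1,t_1+2]$ with $\rho=\nu_0^{\otimes n}$. This gives $\F(\pi_{t_1+2})\le cn$.

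There is $\Delta_0>0$ such that $\Delta(m)\ge3\Delta_0$ whenever $m\ge z'$ and $|m|\le c$. Choose $\eps$ so that the last error term in Lemma~\ref{lem:diss} is at most $\Delta_0$. On any fixed time interval, $q\Var\bar x\le\Delta_0$ for large $n$, by Lemma~\ref{lem:basic}(iii). So the free energy falls at rate at least $n\Delta_0e^{-c\ell}$ as long as $\E\bar x\ge z'$. After time $t_1+2$ it can fall by at most $2cn$. Enlarging $c$ gives the claim.
\end{proof}

\subsection{Derivation of the Tipping Time}

\begin{theorem}\label{thm:main}
Fix the model parameters, with $D>0$. Fix $q\in[0,\kappa]$, $m_0>m_*$, $z<m_0$ and $\delta>0$, and let the regular nodes start independently with law $\nu_{m_0}$. There are $\eps,c>0$ such that, for fixed $v>0$ and $\ell$, and along any sequence of networks satisfying \textup{(U)} with $n\to\infty$, the following hold with probability tending to one.
\begin{itemize}
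\item[\textup{(a)}] If \textup{(G)} holds, then $vT_z\ge s_q(z)-\delta$.
\item[\textup{(b)}] If \textup{(S)} holds and $v\le e^{-c\ell}$, then $vT_z\le s_q(z)+\delta$.
\item[\textup{(c)}] If $v\le e^{-c}$, then $vT_z\le s_\kappa(z)+\delta$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) We may assume $s_q(z)>\delta$. Let $\theta_z=\min_{m\ge z}\Theta_q(m)$. Since $m_0>\max\{z,m_*\}$, we have $\theta_z<\Theta_q(m_0)$. Choose $s\in(s_q(z)-\delta,s_q(z))$ so that $\theta=\theta_0-K\omega s$ satisfies
\[
\theta_z<\theta<\Theta_q(m_0),\qquad \theta\ne-\Lambda_q .
\]
Let $M$ be the largest root of $\Theta_q=\theta$. Then $z<M<m_0$. If $\theta>-\Lambda_q$ then $M>m_*$, and if $\theta<-\Lambda_q$ then $M<-m_*$. In both cases $|M|\ge\xi_q$, and $M$ is a strict local minimum of $V$. Pick $M'\in(z,M)$ with $V(M')>V(M)$.

Let $x^-$ be the process with teachers frozen at $y_0-s$, started from $\nu_M^{\otimes n}$. The law $\nu_M$ is stochastically below $\nu_{m_0}$. By Lemma~\ref{lem:basic}(i), we can couple the two processes so that $x^-\le x$ up to time $s/v$. Write $m(t)=\E\bar x^-(t)$. Lemma~\ref{lem:barrier}, the monotonicity of $\F$ and \eqref{eq:prod} give
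\[
V(m(t))\le V(M)+c\eps^{1/4}+c_{s/v}/n\qquad(t\le s/v).
\]
Choose $\eps$, independently of $v$, so that $c\eps^{1/4}<V(M')-V(M)$. For large $n$, the continuous function $m(t)$ starts at $M$ and cannot take the value $M'$. So $m(t)>M'>z$ on $[0,s/v]$. By Lemma~\ref{lem:basic}(iv), $T_z>s/v$ with probability tending to one.

(b) Put $s=s_q(z)+\delta/2$, $t_1=s/v$ and $\theta=\theta_0-K\omega s$. Then $\Theta_q>\theta$ on $[z',\infty)$ for some $z'<z$. Let $x^+$ be the process whose teachers stop at time $t_1$, so that $x^+\ge x$. Its teacher path is bounded by $|y_0|+s$, independently of $v$. Lemma~\ref{lem:descent} provides a deterministic time $t\le t_1+e^{c\ell}$ with $\E\bar x^+(t)<z'$. By Lemma~\ref{lem:basic}(iii), $T_z\le t$ with probability tending to one. This proves (b) as soon as $ve^{c\ell}\le\delta/2$, and we enlarge $c$ accordingly.

(c) Define $s,t_1,\theta,z'$ and $x^+$ as in (b), with $\kappa$ in place of $q$. We compare $x^+$ with the all-to-all system $w$, which has $Q_{ij}=\kappa/n$ and $d_i=K\omega$. Start $w$ at time $t_1$ from the constant value $R$, with the same noise and the same frozen teachers. For large $n$ its network satisfies (U) and (S) with $q=\kappa$ and $\ell=1$. By Lemma~\ref{lem:descent}, there is $\tau$, independent of $R$, such that $\E\bar w(t)<z'$ for some $t\in[t_1,t_1+\tau]$ when $n$ is large.

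Subtract the two equations and sum over the nodes where $x_i^+>w_i$. The coupling terms in $x^+-w$ have a nonpositive sum, because $Q$ is symmetric. So, for almost every time,
\[
\frac d{dt}\sum_i(x_i^+-w_i)_+\le a\sum_i(x_i^+-w_i)_++\sum_i|\rho_i|,
\]
where
\[
\rho_i=\sum_j\Big(Q_{ij}-\frac\kappa n\Big)(w_j-w_i)+(d_i-K\omega)(y-w_i).
\]
All $w_j$ have the same mean. Centering them and using Lemma~\ref{lem:basic}(ii) and (iii) gives
\[
\E|\rho_i|\le c_{R,\tau}\Big[\big(\eps(Q\one)_i+\kappa^2/n\big)^{1/2}+|(Q\one)_i-\kappa|+|d_i-K\omega|\Big].
\]
Thus $\sum_i\E|\rho_i|\le c_{R,\tau}\sqrt\eps\,n$ for large $n$. Lemma~\ref{lem:basic}(ii) also gives $\E(x_i^+(t_1)-R)_+\le ce^{-2R}$. By Gronwall's inequality, at the time $t$ found above,
\[
\E\bar x^+(t)\le z'+e^{a\tau}\big(ce^{-2R}+\tau c_{R,\tau}\sqrt\eps\big).
\]
Choose first $R$ and then $\eps$ so that the right side is below $(z+z')/2$. Neither choice depends on $v$. We conclude as in (b).
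\end{proof}

\subsection{Watts--Strogatz Networks}
Let $k$ be even, and choose a set $\mathcal O\subset\{1,\dots,k\}$ of $k/2$ offsets. Place $N$ nodes on a ring, with edges $(i,i+r)$ for $r\in\mathcal O$. The usual model has $\mathcal O=\{1,\dots,k/2\}$. Independently for each edge, with probability $p$, replace the endpoint $i+r$ by a uniformly random node. Delete loops and merge repeated edges. Set $J=K/k$.

Given the graph, make each node a teacher independently, with a probability that is a function of its degree. This function may depend on $k$ but not on $N$, and $\omega$ is the limiting fraction of teachers. The rule covers uniform placement. It also covers the rule of \cite{source}, which converts a fraction of the nodes above a degree cutoff. The proof below shows that the topological weight of the teachers is $\omega+O(k^{-1/2})$.

\begin{theorem}\label{thm:ws}
Let $p\in[0,1]$ and $q=\kappa p$. Take $D,m_0,z,\delta$ and the initial law as in Theorem~\ref{thm:main}. There are $k_0$ and $c$ such that, for every even $k\ge k_0$, every offset set and teacher rule as above, and every $0<v\le e^{-ck}$,
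\[
\lim_{N\to\infty}\mathbb P\big(|vT_z-s_q(z)|\le\delta\big)=1 .
\]
\end{theorem}

\begin{proof}
Let $\|X\|=\max\{|u^TXw|:\|u\|_\infty,\|w\|_\infty\le1\}$. This norm bounds $\|Xw\|_1$ when $\|w\|_\infty\le1$. It does not increase on passing to a submatrix, and it is at most the sum of the absolute values of the entries.

Let $A^{\rm r}$ and $A^{\rm s}$ be the adjacency matrices of the surviving ring edges and of the shortcuts, before loops and repetitions are removed. A loop contributes $2$ to the diagonal. Let $P$ be the matrix that averages over the $k$ original ring neighbors. Then $\E A^{\rm r}=(1-p)kP$ and $\E A^{\rm s}=pk\one\one^T/N$.

For sign vectors $u$ and $w$, each of $u^TA^{\rm r}w$ and $u^TA^{\rm s}w$ is a sum of $Nk/2$ independent terms in $[-2,2]$. By Hoeffding's inequality, a deviation of $3N\sqrt k$ has probability at most $2e^{-9N/4}$. There are $4^N$ pairs of sign vectors. So, with probability tending to one,
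\begin{equation}\label{eq:cut}
\|JA^{\rm r}-K(1-p)P\|+\|JA^{\rm s}-Kp\one\one^T/N\|\le6KN/\sqrt k .
\end{equation}
The expected number of loops and repetitions is bounded in $N$, so removing them changes these norms by $o(N)$.

Before this removal, the degree of $i$ is $k/2$, plus the number of surviving edges $(i-r,i)$, plus the number of shortcuts landing at $i$. For distinct nodes, the second terms depend on disjoint sets of edges. For any fixed number of nodes, the third terms converge to independent Poisson variables, independent of the second terms. The teacher indicators of any fixed number of nodes are therefore asymptotically independent Bernoulli$(\omega)$ variables, uniformly in the choice of nodes. Chebyshev's inequality gives, in probability,
\begin{equation}\label{eq:teach}
\frac nN\to1-\omega,\qquad \frac1N\|P\one_{S_A}-\omega\one\|_1\to\E\Big|\frac{\mathrm{Bin}(k,\omega)}k-\omega\Big|\le\frac1{2\sqrt k}.
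\end{equation}

Cut the ring into arcs with between $Lk$ and $2Lk$ nodes, and let the blocks be their intersections with $S_R$. At most $k^2/2$ ring edges cross each cut. The expected number of shortcuts with both ends in one arc is bounded in $N$. Hence $\Qi$ and $\Qo$ differ from the restrictions of $JA^{\rm r}$ and $JA^{\rm s}$ to $S_R$ by at most $KN/L+o(N)$ in norm. Combining this with \eqref{eq:cut} and \eqref{eq:teach}, we obtain, with probability tending to one,
\[
\|\Qi\one-(\kappa-q)\one\|_1+\|\Qo-q\one\one^T/n\|+\|d-K\omega\one\|_1\le c\,(k^{-1/2}+L^{-1})\,n .
\]
Moreover $Q_{ij}\le K/k$. Take $\eps$ from Theorem~\ref{thm:main}, and choose $L$ and $k_0$ large. Then (U) and (S) hold with $\ell=2Lk$, with probability tending to one. Parts (a) and (b) of Theorem~\ref{thm:main} hold along every such sequence of networks, so they apply conditionally on the graph and the teachers.
\end{proof}

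\subsection{Consequence for the Intervention Budget}
Assume $C>1$ and $\theta_0+\Lambda_q^0>0$. By Theorem~\ref{thm:ws}, \eqref{eq:jump} and \eqref{eq:zero}, the weak-noise tipping time is
\begin{equation}\label{eq:tstar}
\boxed{\,t_*=\frac{\theta_0+\Lambda_q^0}{K\omega v},\qquad q=K(1-\omega)p\,.}
\end{equation}
Precisely, $vT_0\to vt_*$ in probability when $N\to\infty$, $v\to0$, $k\to\infty$ and $D\to0$, in this order, with $m_0>m_*$ throughout.

Now fix $p$ and the budget $B=\omega v$. For $q>q_c^0$ we recover the gradient of \cite{source}, which reads $dt_c/d\omega=(y_0-\arccosh C)/B$. For $q<q_c^0$, differentiating $\lambda\sinh\xi=(\lambda C-q)\xi$ gives
\[
\big[q+\lambda(\cosh\xi-C)\big]\frac{d\xi}{d\omega}=-K(1-p)\xi .
\]
Since $KBt_*=\eta+K\omega y_0+q\xi$, it follows that
\begin{equation}\label{eq:grad}
\frac{dt_*}{d\omega}=\frac1B\left[y_0-\xi\left(p+\frac{(1-p)\,q}{q+\lambda(\cosh\xi-C)}\right)\right].
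\end{equation}

\section{Results}
All statements here refer to the regime of Theorems~\ref{thm:main} and \ref{thm:ws}, with a bistable mean-field curve and a positive tipping time.

\emph{A second master curve.} Equation \eqref{eq:tstar} agrees with \eqref{eq:tc} exactly when $J\langle k\rangle(1-\omega)p\ge q_c^0$. Otherwise the society tips strictly earlier. Table~\ref{tab} shows the size of the effect. To interpret it, note that a long arc of the ring feels the field $\theta+qm$ from the teachers and from the rest of society. Its truthful state becomes the deeper one when this field changes sign. Shortcuts postpone that moment, and for $q\ge q_c^0$ the saddle-node is reached no later.

\begin{table}[h]
\centering
\begin{tabular}{l|ccccc}
$q/\lambda$ & $0$ & $0.1$ & $0.3$ & $0.5$ & $\ge q_c^0/\lambda\approx0.685$\\ \hline
end of the upper branch & $2.177$ & $2.086$ & $1.877$ & $1.622$ & $1.317$\\
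$\Lambda_q^0/\lambda$ & $0$ & $0.209$ & $0.563$ & $0.811$ & $0.902$
\end{tabular}
\caption{Values from \eqref{eq:zero} at $C=2$. The last column is the prediction of \cite{source}.}
\label{tab}
\end{table}

\emph{Weak conformity.} If $J\langle k\rangle(1-\omega)<q_c^0$, the criterion fails even at $p=1$. One inequality therefore produces both kinds of deviation reported in \cite{source}: too few shortcuts and too little conformity.

\emph{Clustering.} For large $k$, the usual WS network has clustering coefficient close to $\frac34(1-p)^3$ \cite{bw}. At fixed $C$, taking $K$ large makes the threshold $q_c^0/\kappa$ arbitrarily small. A network can thus have clustering close to $\frac34$ and still obey \eqref{eq:tc}. Conversely, take the odd offsets $\mathcal O=\{1,3,\dots,k-1\}$. The ring then has no triangles for $N>3k$, and rewiring creates only a bounded expected number of them. The clustering coefficient tends to zero, yet Theorem~\ref{thm:ws} gives the same deviation as for the usual model.

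\emph{The gap that guarantees collapse.} By Theorem~\ref{thm:main}(a) and (c), every slowly driven network satisfying (U) and (G) has
\[
\frac{\theta_0+\Lambda_q}{K\omega}-\delta\ \le\ vT_0\ \le\ \frac{\theta_0+\Lambda_\kappa}{K\omega}+\delta
\]
with probability tending to one. Theorem~\ref{thm:ws} shows that the lower bound is attained for every $q$. So, at each $D>0$, the mean-field time at that noise level is valid for the whole class if and only if $q\ge q_c$.

\emph{Tipping without a fold.} For $q<q_c$, the upper branch ends at a corner of $\Theta_q$. Its slope $dm/d\theta$ tends to the finite value $1/(b'(\xi_q)-\kappa)$. The mean opinion therefore jumps without the diverging response that precedes a saddle-node.

\emph{Budget.} As $p\to0$, the gradient \eqref{eq:grad} tends to $y_0/B$. Suppose that $0<y_0<\arccosh C$. The mean-field gradient then favors more and slower teachers, while a network with few shortcuts favors fewer and faster ones. The better use of a fixed budget can thus depend on topology.

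\section{Conclusion}
We determined the tipping time of the teacher-driven Langevin model on small-world networks of large degree, for every rewiring probability and every positive noise level, under slow driving. In the bistable case, a sharp threshold in the coupling carried by shortcuts separates the saddle-node law from an earlier Maxwell-type law. Among nearly uniform networks with weak links, the same threshold is the smallest spectral gap that guarantees the mean-field time.

The order of limits matters in our proofs. The population tends to infinity first, and the velocity is exponentially small in the degree, which leaves time for noise to convert whole arcs of the ring. We do not claim a quantitative fit to the simulations of \cite{source}, nor any result for exactly zero noise. Scale-free networks violate (U) and are not covered. Their tipping law, and the crossover at faster driving, remain open.

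\end{document}
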